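# Recursive Total Least-Squares with One Dichotomous Weight Update per Sample: Tracking Error, Bias, and Mean-Square Deviation

Claude

*Autonomous unpublished manuscript*

*Abstract*—We modify the DCD-RTLS algorithm of Arablouei, Doğançay, and Werner so that it changes one weight per sample and, with shift-structured input of order $L$, needs $3L+3$ multiplications instead of $10L+2$. We analyze the modified algorithm without assuming that its linear systems are solved accurately and without replacing sample covariances by their means. Let $\mu=1-\lambda$, where $\lambda$ is the forgetting factor. Suppose that the data are well-conditioned, stationary, and Gaussian with bounded spectra, that the parameters lie in a known range, and that $L\mu\log^2(2L)$ is small. With suitable design parameters, the steady-state mean-square distance to the clipped total least-squares solution is then $\mathcal O(L^2\mu^2)$ plus a quantization term, with constants independent of $L$. For independent Gaussian data with nonvanishing noise and $L\ge2$, no filter that changes one weight per sample attains a smaller order. We also bound the bias and find the mean-square deviation (MSD) with an error bound. For independent Gaussian data, we show that the original recursion has no finite mean and that, once its output is clipped, the published MSD formula needs a sign correction.

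## I. INTRODUCTION

In an errors-in-variables model, noise corrupts the measured input of a linear system as well as its output. When the ratio of the two noise variances is known, the standard estimate is total least-squares (TLS), which is obtained from the minor eigenvector of the augmented data covariance matrix [2]. Recursive TLS (RTLS) filters follow this eigenvector as samples arrive [3]–[5].

Arablouei, Doğançay, and Werner [1] combined the inverse power method with dichotomous coordinate-descent (DCD) iterations [6]. They concluded that the resulting DCD-RTLS algorithm is asymptotically unbiased and is mean-square stable above an explicit forgetting factor, and they gave its steady-state mean-square deviation (MSD). Their analysis treats the DCD solutions as exact and replaces the sample covariances by their expectations. It also takes the input vectors to be temporally uncorrelated, which excludes the shift structure that gives the algorithm its linear cost.

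DCD iterations have also been used for bias-compensated least-squares [7]. For batch TLS, the limiting distribution is known for independent errors [8], [9] and for mixing errors [10], and the nonexistence of moments is classical [11]. Coordinate methods have convergence guarantees for fixed linear systems [12], fixed eigenvalue problems [13], [14], and time-varying convex problems [15]. We know of no result that bounds the error of an RTLS filter making a fixed number of finite-precision DCD updates per sample.

In this paper, we give such a result for a modified algorithm that costs $3L+3$ multiplications and two divisions per sample with shift-structured input. Theorem 1 bounds its distance to the TLS solution and its bias, and determines its MSD, from any initial state. It requires a known amplitude range, a sufficiently long memory, and a sufficiently fine weight grid. It is uniform in $L$ for well-conditioned Gaussian data with bounded spectra, including shift-structured data. At fixed $L$, it also covers non-Gaussian data under a moment condition. Theorem 2 gives the matching lower bound on the tracking error for independent Gaussian data.

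Theorem 1 does not concern the unmodified algorithm, and Section VI shows that some modification is necessary. For independent Gaussian data, the recursion analyzed in [1] has infinite MSD at every forgetting factor. We prove a corrected version of the conclusions of [1] for its clipped output. We also show that DCD-RTLS with one DCD iteration can be unstable even with ideal covariances.

The residual recursion and the power-of-two steps come from [6]. Random coordinate selection follows [12]. Solving shifted systems after a preliminary search for the shift is the idea of shift-and-invert methods [13], [16].

## II. SIGNAL AND SYSTEM MODEL

We observe
$$\tilde{\mathbf x}_n=\mathbf x_n+\mathbf u_n,\qquad \tilde y_n=\mathbf x_n^T\mathbf h+v_n,$$
where $\mathbf h\in\mathbb R^L$ is unknown.

A1: The sequences $\mathbf x_n$, $\mathbf u_n$, $v_n$ are strictly stationary, zero-mean, and mutually independent. Their covariances are $\mathbf R\succ0$, $\eta\mathbf I$, and $\xi=\gamma\eta>0$. The ratio $\gamma$ is known.

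As in [1], we take $\lambda=1-2^{-P}$. Put $\mu=1-\lambda$, $K=1/\mu$, and
$$\mathbf d_n=\begin{bmatrix}\tilde{\mathbf x}_n\\ \gamma^{-1/2}\tilde y_n\end{bmatrix},\qquad \mathbf p(\mathbf w)=\begin{bmatrix}\mathbf w\\-\gamma^{1/2}\end{bmatrix}.$$
Starting from any fixed $\boldsymbol\Psi_0\succeq0$, define
$$\boldsymbol\Psi_n=\lambda\boldsymbol\Psi_{n-1}+\mu\mathbf d_n\mathbf d_n^T=\begin{bmatrix}\boldsymbol\Phi_n&\gamma^{-1/2}\mathbf z_n\\ \gamma^{-1/2}\mathbf z_n^T&\gamma^{-1}\tau_n\end{bmatrix}.$$
This is the matrix of [1] scaled by $\mu$. Its population counterpart is
$$\bar{\boldsymbol\Psi}=E[\mathbf d_n\mathbf d_n^T]=\eta\mathbf I+[\mathbf I,\gamma^{-1/2}\mathbf h]^T\mathbf R\,[\mathbf I,\gamma^{-1/2}\mathbf h],$$
whose smallest eigenvalue $\eta$ is simple, with eigenvector $\mathbf p(\mathbf h)$.

The TLS solution for a matrix $\boldsymbol\Psi$ minimizes
$$\rho(\mathbf w)=\frac{\mathbf p(\mathbf w)^T\boldsymbol\Psi\mathbf p(\mathbf w)}{\gamma+\|\mathbf w\|^2}.$$
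Fix an amplitude range $[-H,H]$, with $H$ a power of two. Let $\boldsymbol\theta_n$ be the TLS solution for $\boldsymbol\Psi_n$, clipped entrywise to this range. Set $\boldsymbol\theta_n=\mathbf 0$ if there is no unique minimizer.

We also define
$$\beta=\gamma+\|\mathbf h\|^2,\quad e_n=\tilde y_n-\mathbf h^T\tilde{\mathbf x}_n,\quad \hat{\mathbf x}_n=\tilde{\mathbf x}_n+e_n\mathbf h/\beta,\quad \mathbf t_n=e_n\hat{\mathbf x}_n.$$
Since $E[e_n^2]=\eta\beta$ and $E[e_n\tilde{\mathbf x}_n]=-\eta\mathbf h$,
$$E[\mathbf t_n]=\mathbf 0,\qquad E[\hat{\mathbf x}_n\hat{\mathbf x}_n^T]=\mathbf R+\eta\mathbf I-\eta\mathbf h\mathbf h^T/\beta\succeq\mathbf R.\tag{1}$$

## III. ALGORITHM DESCRIPTION

### A. The Shifted DCD Update

The TLS solution satisfies $(\boldsymbol\Phi-\sigma\mathbf I)\mathbf w=\mathbf z$ with $\sigma=\rho(\mathbf w)$. We apply DCD directly to this system.

The weights are multiples of $\alpha_0=2^{-M}H$ in $[-H,H]$. A *state* $S=(\boldsymbol\Phi,\mathbf w,\mathbf g,a,b)$ holds such a weight vector together with
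$$\mathbf g=\mathbf z-\boldsymbol\Phi\mathbf w,\qquad a=\mathbf p(\mathbf w)^T\boldsymbol\Psi\mathbf p(\mathbf w),\qquad b=\gamma+\|\mathbf w\|^2.\tag{2}$$
Thus $\rho(\mathbf w)=a/b$. Let $\boldsymbol\phi_l$ be column $l$ of $\boldsymbol\Phi$, and let $\phi_{ll}$ be its diagonal entry. The operation STEP$(S,\sigma)$ is as follows.

1. Draw $l$ uniformly from $\{1,\dots,L\}$, independently of the data and all other draws. Put $r_l=g_l+\sigma w_l$.
2. Find the largest $\alpha\in\{H,H/2,\dots,\alpha_0\}$ with $\alpha\phi_{ll}\le|r_l|$ and $|w_l+\alpha\,\mathrm{sign}(r_l)|\le H$. Put $\Delta_l=\alpha\,\mathrm{sign}(r_l)$, or $\Delta_l=0$ if there is no such $\alpha$.
3. Update, in this order,
$$a\leftarrow a-2\Delta_lg_l+\Delta_l^2\phi_{ll},\quad b\leftarrow b+2\Delta_lw_l+\Delta_l^2,\quad \mathbf g\leftarrow\mathbf g-\Delta_l\boldsymbol\phi_l,\quad w_l\leftarrow w_l+\Delta_l.$$

### B. Limiting the Shift

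With $\sigma=\rho(\mathbf w)$, the residual also vanishes at the other eigenvectors of $\boldsymbol\Psi$. We exclude them by imposing a cap $\bar\sigma$ on the shift. To find the cap, a copy $S'$ of the state, which receives no new data, sweeps its shift upward and records the smallest value of $\rho$ that it meets. A margin controlled by a power of two $\vartheta$ is then added. Table I gives the algorithm, with primes marking the components of $S'$. Every line preserves (2).

**TABLE I. The proposed algorithm**

| Line | Operation |
|---|---|
| Start | Take any state $S$ for $\boldsymbol\Psi_0$. Set $S'=S$, $\bar\sigma=\sigma'=0$, $\hat\rho=\infty$. Run lines 1–4 for $n=1,2,\dots$ |
| 1 | $e\leftarrow\tilde y_n-\tilde{\mathbf x}_n^T\mathbf w$; $\ \boldsymbol\Phi\leftarrow\lambda\boldsymbol\Phi+\mu\tilde{\mathbf x}_n\tilde{\mathbf x}_n^T$; $\ \mathbf g\leftarrow\lambda\mathbf g+\mu e\tilde{\mathbf x}_n$; $\ a\leftarrow\lambda a+\mu e^2$ |
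| 2 | STEP$(S,\min\{a/b,\bar\sigma\})$; output $\mathbf w_n=\mathbf w$ |
| 3 | $\hat\rho\leftarrow\min\{\hat\rho,a'/b'\}$; $\ \sigma'\leftarrow\sigma'+\mu\phi'_{11}$; STEP$(S',\sigma')$ |
| 4 | If $K$ divides $n$: $\bar\sigma\leftarrow\hat\rho+\vartheta\phi'_{11}$; $\ S'\leftarrow S$; $\ \sigma'\leftarrow0$; $\ \hat\rho\leftarrow\infty$ |

## IV. COMPUTATIONAL COMPLEXITY

Products with $\lambda$, $\mu$, $\vartheta$, and $\Delta_l$ need only bit-shifts and additions. With shift-structured input, only one column of $\boldsymbol\Phi$ is recomputed [1], [6], so line 1 takes $3L+1$ multiplications. Lines 2 and 3 each take one multiplication and one division. There are $7L+\mathcal O(M)$ additions per sample, and the state is copied once every $K$ samples. Table II compares these counts with those reported in [1].

**TABLE II. Operations per sample with shift-structured input**

| Algorithm | Multiplications | Divisions |
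|---|---|---|
| Proposed | $3L+3$ | 2 |
| DCD-RTLS [1] | $10L+2$ | 1 |
| AIP [5] | $15L+11$ | 1 |
| xRTLS [4] | $16L+19$ | 2 |
| kRTLS [3] | $22L+93$ | 8 |

The leading term $3L$ equals that of the DCD least-squares filter of [6], which does not correct for input noise. Without shift structure, the count is $0.5L^2+2.5L+3$.

## V. PERFORMANCE ANALYSIS

The analysis accounts for the single DCD update and for the finite word length of the weights. Arithmetic on $\boldsymbol\Phi$, $\mathbf g$, and the scalar variables is taken to be exact.

### A. Assumptions

Fix $\Lambda\ge1$. Matrix norms are spectral unless marked otherwise.

A2: $\mathbf R\succeq\Lambda^{-1}\mathbf I$, $\ \|\bar{\boldsymbol\Psi}\|\le\Lambda$, $\ \|\mathbf h\|\le\Lambda$, $\ \gamma,H\in[\Lambda^{-1},\Lambda]$, and $\|\mathbf h\|_\infty\le H/2$.

We also need one of the following.

A3: The data are Gaussian. For $e_n$ and for each entry of $\mathbf d_n$, every finite segment has a covariance matrix of norm at most $\Lambda$. Equivalently, their power spectra are bounded by $\Lambda$.

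A3′: For all finite real sequences $(c_j)$,
$$\Big\|\sum_jc_j(\mathbf d_j\mathbf d_j^T-\bar{\boldsymbol\Psi})\Big\|_{(12)}\le\Lambda\Big(\sum_jc_j^2\Big)^{1/2},$$
where $\|Y\|_{(p)}=(E\|Y\|^p)^{1/p}$.

Assumption A3 covers independent Gaussian vectors. It also covers shift-structured Gaussian input with white noises, provided that the input spectrum and the frequency response of $\mathbf h$ are bounded. In both cases $\Lambda$ need not grow with $L$. Assumption A3′ holds, for example, for independent or finitely dependent data with finite 24th moments, with $\Lambda$ depending on $L$.

In this section, $c$ and $C$ denote positive constants that depend only on $\Lambda$ and may change between occurrences. We write $\|\mathbf w\|_{\mathbf R}^2=\mathbf w^T\mathbf R\mathbf w$ and
$$\nu=\sqrt{L\mu}\,\log(2L),\qquad \varepsilon_n=\|\boldsymbol\Psi_n-\bar{\boldsymbol\Psi}\|,\qquad \mathbf f_n=(\boldsymbol\Psi_n-\bar{\boldsymbol\Psi})\mathbf p(\mathbf h).$$

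### B. Perturbation of the TLS Solution

Let $\mathbf B=\mathbf R^{-1}\big(\mathbf h\,\mathbf p(\mathbf h)^T/\beta-[\mathbf I,\mathbf 0]\big)$. Since $\mathbf d_n^T\mathbf p(\mathbf h)=-e_n$,
$$\mathbf B\bar{\boldsymbol\Psi}\mathbf p(\mathbf h)=\mathbf 0,\qquad \mathbf B\mathbf d_n\mathbf d_n^T\mathbf p(\mathbf h)=\mathbf R^{-1}\mathbf t_n.\tag{3}$$
Call $\boldsymbol\Psi\succeq0$ *regular* if $\varepsilon=\|\boldsymbol\Psi-\bar{\boldsymbol\Psi}\|\le\kappa$. Here $\kappa\le1/(4\Lambda)$ is a small constant depending only on $\Lambda$, fixed in the next two proofs. Let $\sigma^*$ be the smallest eigenvalue of $\boldsymbol\Psi$, and put $\mathbf A=\boldsymbol\Phi-\sigma^*\mathbf I$.

**Lemma 1.** Assume A1 and A2. If $\boldsymbol\Psi$ is regular, then $|\sigma^*-\eta|\le\varepsilon$ and $\|\mathbf A-\mathbf R\|\le2\varepsilon$. The TLS solution is $\boldsymbol\theta=\mathbf A^{-1}\mathbf z\in[-H,H]^L$, and
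$$0\le\rho(\mathbf w)-\sigma^*\le C\|\mathbf w-\boldsymbol\theta\|^2.\tag{4}$$
If $\boldsymbol\Psi'$ is also regular and $\mathbf E=\boldsymbol\Psi-\boldsymbol\Psi'$, then
$$\|\boldsymbol\theta-\boldsymbol\theta'-\mathbf B\mathbf E\mathbf p(\mathbf h)\|\le C(\varepsilon+\varepsilon')\|\mathbf E\mathbf p(\mathbf h)\|+C\|\mathbf E\|\,\|\boldsymbol\theta'-\mathbf h\|.\tag{5}$$

*Proof.* Weyl's inequality gives the first two bounds, so $\mathbf A\succeq(2\Lambda)^{-1}\mathbf I$. An eigenvector for $\sigma^*$ therefore has a nonzero last entry. It is thus a multiple of $\mathbf p(\boldsymbol\theta)$ with $\mathbf A\boldsymbol\theta=\mathbf z$. Consequently,
$$\mathbf p(\mathbf w)^T(\boldsymbol\Psi-\sigma^*\mathbf I)\mathbf p(\mathbf w)=(\mathbf w-\boldsymbol\theta)^T\mathbf A(\mathbf w-\boldsymbol\theta),$$
which gives uniqueness and (4). Next,
$$\mathbf A(\boldsymbol\theta-\mathbf h)=(\sigma^*-\eta)\mathbf h-[\mathbf I,\mathbf 0](\boldsymbol\Psi-\bar{\boldsymbol\Psi})\mathbf p(\mathbf h).$$
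Hence $\|\boldsymbol\theta-\mathbf h\|\le C\varepsilon\le H/2$ for small $\kappa$.

Put $\mathbf F=\mathbf E\mathbf p(\boldsymbol\theta')$, so that $\boldsymbol\Psi\mathbf p(\boldsymbol\theta')=\sigma^{*\prime}\mathbf p(\boldsymbol\theta')+\mathbf F$. Multiplying by $\mathbf p(\boldsymbol\theta)^T$ gives
$$(\sigma^*-\sigma^{*\prime})\,\mathbf p(\boldsymbol\theta)^T\mathbf p(\boldsymbol\theta')=\mathbf p(\boldsymbol\theta)^T\mathbf F.$$
The first $L$ rows then give
$$\boldsymbol\theta-\boldsymbol\theta'=\mathbf A^{-1}\Big(\frac{\boldsymbol\theta'\mathbf p(\boldsymbol\theta)^T}{\mathbf p(\boldsymbol\theta)^T\mathbf p(\boldsymbol\theta')}-[\mathbf I,\mathbf 0]\Big)\mathbf F.$$
For small $\kappa$, the denominator exceeds $\gamma/2$, and the matrix multiplying $\mathbf F$ is within $C(\varepsilon+\varepsilon')$ of $\mathbf B$. Finally, $\|\mathbf F-\mathbf E\mathbf p(\mathbf h)\|\le\|\mathbf E\|\|\boldsymbol\theta'-\mathbf h\|$. ∎

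### C. Contraction of One Update

**Lemma 2.** Assume A1 and A2. Let $\boldsymbol\Psi$ be regular and $\sigma^*\le\sigma\le\min\{\rho(\mathbf w),\sigma^*+\kappa\}$. For every $\boldsymbol\theta^\circ\in[-H,H]^L$, the weights $\mathbf w^+$ produced by STEP$(S,\sigma)$ satisfy
$$E_l\|\mathbf w^+-\boldsymbol\theta^\circ\|_{\mathbf R}^2\le\Big(1-\frac cL\Big)\|\mathbf w-\boldsymbol\theta^\circ\|_{\mathbf R}^2+\frac CL\|\boldsymbol\theta-\boldsymbol\theta^\circ\|^2+C\alpha_0^2.\tag{6}$$

*Proof.* The constants in this proof do not depend on $\kappa$. The residual vector is
$$\mathbf r=\mathbf g+\sigma\mathbf w=\mathbf A(\boldsymbol\theta-\mathbf w)+(\sigma-\sigma^*)(\mathbf w-\boldsymbol\theta)+(\sigma-\sigma^*)\boldsymbol\theta.$$
By (4), $\sigma-\sigma^*\le\min\{\kappa,C\|\mathbf w-\boldsymbol\theta\|^2\}\le C\sqrt\kappa\|\mathbf w-\boldsymbol\theta\|$. Put $\check{\mathbf w}=\boldsymbol\theta^\circ-\mathbf w$ and $\boldsymbol\delta=\mathbf r-\mathbf R\check{\mathbf w}$. Then
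$$\|\boldsymbol\delta\|\le C\sqrt\kappa\,\|\check{\mathbf w}\|+C\|\boldsymbol\theta-\boldsymbol\theta^\circ\|.\tag{7}$$

Regularity gives $\frac34R_{ll}\le\phi_{ll}\le2\Lambda$, and the step rule gives $\Delta_lr_l\ge\phi_{ll}\Delta_l^2$. If $l$ is drawn, $\|\check{\mathbf w}\|_{\mathbf R}^2$ therefore changes by
$$-2\Delta_l(r_l-\delta_l)+R_{ll}\Delta_l^2\le-\frac{\Delta_l^2}{2\Lambda}+2|\Delta_l\delta_l|\le-\frac{\Delta_l^2}{4\Lambda}+4\Lambda\delta_l^2.\tag{8}$$

We next bound the steps from below by the usual projection argument. Let $w_l+s_l$ be the projection of $w_l+r_l/\phi_{ll}$ onto $[-H,H]$. A step size $\alpha$ is admissible exactly when $\alpha\le|s_l|$, so $|s_l|\le2|\Delta_l|+\alpha_0$. The projection inequality $(r_l-\phi_{ll}s_l)(\check w_l-s_l)\le0$ implies $r_l\check w_l\le|s_l|(|r_l|+2\Lambda|\check w_l|)$. Summing over $l$,
$$\Lambda^{-1}\|\check{\mathbf w}\|^2-\|\boldsymbol\delta\|\|\check{\mathbf w}\|\le\mathbf r^T\check{\mathbf w}\le\|\mathbf s\|\big(3\Lambda\|\check{\mathbf w}\|+\|\boldsymbol\delta\|\big).$$
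Hence either $\|\check{\mathbf w}\|\le2\Lambda\|\boldsymbol\delta\|$ or $\|\check{\mathbf w}\|\le8\Lambda^2\|\mathbf s\|$. In both cases,
$$\sum_l\Delta_l^2\ge c\|\check{\mathbf w}\|^2-C\|\boldsymbol\delta\|^2-CL\alpha_0^2.$$
Average (8) over $l$, and insert this bound and (7). For small $\kappa$, the term $C\kappa\|\check{\mathbf w}\|^2$ is absorbed, which proves (6). ∎

### D. Tracking for Arbitrary Data

From now on, $\kappa$ is fixed.

**Lemma 3.** Assume A1, A2, and $L\alpha_0^2\le c$. If the matrix copied in line 4 is regular, then, whatever the copied weights, the next sweep ends with $\sigma^*\le\hat\rho\le\sigma^*+\kappa/2$, except with probability at most $CLe^{-cK/L}$.

*Proof.* The lower bound always holds. We have $0\le\sigma^*<\sigma^*+\kappa/2\le\phi'_{11}\le2\Lambda$. Hence at least $\lfloor\kappa K/(4\Lambda)\rfloor$ consecutive shifts of the sweep lie in $(\sigma^*,\sigma^*+\kappa/2]$.

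Suppose that $\rho(\mathbf w')>\sigma^*+\kappa/2$ just before one of these steps. Then Lemma 2 applies with $\boldsymbol\theta^\circ=\boldsymbol\theta$, and (4) gives $V:=\|\mathbf w'-\boldsymbol\theta\|_{\mathbf R}^2\ge c$. Since $L\alpha_0^2$ is small, (6) becomes $E_l[V^+]\le(1-c/L)V$.

Thus $E[V\mathbf 1\{\hat\rho>\sigma^*+\kappa/2\}]$, evaluated just before each of these steps, decreases by the factor $1-c/L$. It starts below $4\Lambda H^2L$, and $V\ge c$ on the indicated event. Markov's inequality finishes the proof. ∎

For $n>3K$, define the event and the drift
$$G_n=\Big\{\max_{n-3K\le k\le n}\varepsilon_k\le\frac{\vartheta}{4\Lambda}\Big\},\qquad D_n=\max_{\substack{n-K\le m\le k\le n\\ k-m\le L}}E\|\boldsymbol\theta_k-\boldsymbol\theta_m\|^2.$$

**Lemma 4.** Assume A1, A2, $\vartheta\le c$, and $L\alpha_0^2\le c$. Then, for $n>3K$,
$$E\|\mathbf w_n-\boldsymbol\theta_n\|^2\le C\big(D_n+L\alpha_0^2+L^2e^{-cK/L}+L\Pr\{G_n^c\}\big).\tag{9}$$

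*Proof.* Let $n_0=n-L\lfloor K/L\rfloor$. The caps used in $(n_0,n]$ come from at most two sweeps, whose copies were taken at times in $[n-3K,n_0]$. Since $\|\mathbf w_n-\boldsymbol\theta_n\|^2\le4H^2L$, the failure of $G_n$ or of either sweep contributes the last two terms of (9).

Condition on the data, on all draws in line 3, and on the draws in line 2 up to time $n_0$. This determines both caps, and the later draws in line 2 remain independent and uniform. Suppose that $G_n$ holds and that both sweeps succeed.

For small $\vartheta$, all matrices in the window are regular. Their smallest eigenvalues differ by at most $\vartheta/(2\Lambda)$, while the margin $\vartheta\phi'_{11}$ lies in $[\vartheta/(2\Lambda),2\Lambda\vartheta]$. At each time $k\in(n_0,n]$, we therefore have $\sigma_k^*\le\bar\sigma\le\sigma_k^*+\kappa$. So Lemma 2 applies to line 2, whatever the current weights.

Let $U_m$ be the conditional expectation of $\|\mathbf w_m-\boldsymbol\theta_m\|_{\mathbf R}^2$. Apply (6) at times $m+1,\dots,m+L$ with the same target $\boldsymbol\theta^\circ=\boldsymbol\theta_m$. This contracts by a factor $e^{-c}$. Then move the target to $\boldsymbol\theta_{m+L}$, using $\|\mathbf x+\mathbf y\|_{\mathbf R}^2\le e^{c/2}\|\mathbf x\|_{\mathbf R}^2+C\|\mathbf y\|^2$. The result is
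$$U_{m+L}\le e^{-c/2}U_m+C\Big(\|\boldsymbol\theta_{m+L}-\boldsymbol\theta_m\|^2+\frac1L\sum_{k=m+1}^{m+L}\|\boldsymbol\theta_k-\boldsymbol\theta_m\|^2+L\alpha_0^2\Big).$$
Iterate from $U_{n_0}\le CL$ and take expectations. ∎

Holding the target fixed for $L$ samples lets its increments cancel within a block. Bounding them one at a time would lose a factor of $L$.

### E. Fluctuations of the Covariance Matrix

**Lemma 5.** Assume A1, A2, either A3 or A3′, and $\nu\le c$. For all sufficiently large $m$ and for $m\le n\le m+L$,
$$\|\varepsilon_n\|_{(4)}\le C\nu,\qquad \Pr\{\varepsilon_n>\sqrt\nu/(4\Lambda)\}\le C\mu^3,\tag{10}$$
$$\|\mathbf f_n\|_{(4)}\le C\sqrt{L\mu},\qquad \|\mathbf f_n-\mathbf f_m\|_{(4)}\le CL\mu,\tag{11}$$
$$\|\boldsymbol\Psi_n-\boldsymbol\Psi_m\|_{(4)}\le CL\mu\log(2L).\tag{12}$$

*Proof.* We have $L\mu\le1$ and
$$\boldsymbol\Psi_n-\bar{\boldsymbol\Psi}=\lambda^n(\boldsymbol\Psi_0-\bar{\boldsymbol\Psi})+\mu\sum_{j=1}^n\lambda^{n-j}(\mathbf d_j\mathbf d_j^T-\bar{\boldsymbol\Psi}).\tag{13}$$
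The first term tends to zero and can be ignored. (The same is true of the effect of starting a delay line from zeros.) The squared coefficients in the sum add up to at most $\mu$. For $\boldsymbol\Psi_n-\boldsymbol\Psi_m$, they add up to at most $L\mu^2+(L\mu)^2\mu\le2L\mu^2$.

Under A3′, all claims now follow from that assumption, Markov's inequality, and $\sqrt\nu\ge c\mu^{1/4}$. Assume A3 for the rest of the proof.

*Vector bounds.* Each entry of $\sum_jc_j(\mathbf d_j\mathbf d_j^T-\bar{\boldsymbol\Psi})\mathbf p(\mathbf h)$ is a centered Gaussian quadratic form, namely $-\sum_jc_j(d_{j,l}e_j-E[d_{j,l}e_j])$. The covariance and cross-covariance matrices of the two sequences have norm at most $\Lambda$. By Isserlis' theorem, the variance is at most $2\Lambda^2\sum_j c_j^2$. The fourth moment of such a form is at most 15 times its squared variance. Summing over the $L+1$ entries gives (11).

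*A Gaussian matrix bound.* For a centered Gaussian matrix $\mathbf Z$ and an integer $p\ge1$, the noncommutative Khintchine inequality [17] states that
$$E\,\mathrm{tr}\{(\mathbf Z\mathbf Z^T)^p\}\le(Cp)^p\max\big\{\mathrm{tr}\{(E\mathbf Z\mathbf Z^T)^p\},\ \mathrm{tr}\{(E\mathbf Z^T\mathbf Z)^p\}\big\},$$
with an absolute constant $C$. The matrices $E\mathbf Z\mathbf Z^T$ and $E\mathbf Z^T\mathbf Z$ have the same trace. So if $\mathbf Z$ has $k=L+1$ rows,
$$\|\mathbf Z\|_{(2p)}\le C\sqrt p\,k^{1/(2p)}\max\{\|E\mathbf Z\mathbf Z^T\|,\|E\mathbf Z^T\mathbf Z\|\}^{1/2}.\tag{14}$$
Take $p=\lceil\log(2L)\rceil+12$, so that $k^{1/p}\le C$. We use the standard method of decoupling and applying (14) twice.

Let $\mathbf X=\sum_i\zeta_i\mathbf A_i$ have $k$ rows, where the $\zeta_i$ are independent standard normal variables. Suppose that $\|E\mathbf X\mathbf X^T\|\le\Lambda$ and that each row has a covariance matrix of norm at most $\omega\Lambda$, with $\omega\le1/L$. Then $\|E\mathbf X^T\mathbf X\|\le k\omega\Lambda$, and (14) gives
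$$\|\mathbf X\|_{(2p)}\le C\sqrt p.\tag{15}$$

Let $\mathbf Y$ be an independent copy of $\mathbf X$. The matrices $(\mathbf X\pm\mathbf Y)/\sqrt2$ are again independent copies, so Jensen's inequality gives
$$\|\mathbf X\mathbf X^T-E\mathbf X\mathbf X^T\|_{(2p)}\le\|\mathbf X\mathbf X^T-\mathbf Y\mathbf Y^T\|_{(2p)}\le2\|\mathbf X\mathbf Y^T\|_{(2p)}.$$
Applying (14) conditionally on $\mathbf Y$ bounds the last norm by
$$C\sqrt p\,\big(\|\mathbf Z\|_{(2p)}+\sqrt{k\omega\Lambda}\,\|\mathbf Y\|_{(2p)}\big),\qquad \mathbf Z=[\mathbf A_1\mathbf Y^T,\mathbf A_2\mathbf Y^T,\dots].$$

We now bound the two variances of $\mathbf Z$. First, $E\mathbf Z\mathbf Z^T=E[\mathbf X(E\mathbf Y^T\mathbf Y)\mathbf X^T]$ has norm at most $k\omega\Lambda^2$.

Second, take a unit vector $\mathbf b$ with blocks $\mathbf b_i$, and let $\mathbf a_{ij}^T$ be row $j$ of $\mathbf A_i$. Entry $j$ of $\mathbf Z\mathbf b$ is the Frobenius inner product of $\mathbf Y$ with $\mathbf G_j=\sum_i\mathbf b_i\mathbf a_{ij}^T$. Since $\sum_i\mathbf a_{ij}\mathbf a_{ij}^T$ is the covariance of row $j$, we have $\|\mathbf G_j\|_F^2\le\omega\Lambda$. By Cauchy–Schwarz over the rows of $\mathbf Y$, this entry has variance at most $k\omega\Lambda\|\mathbf G_j\|_F^2$. Hence $\|E\mathbf Z^T\mathbf Z\|\le(k\omega\Lambda)^2\le2k\omega\Lambda^2$.

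A second use of (14) yields
$$\|\mathbf X\mathbf X^T-E\mathbf X\mathbf X^T\|_{(2p)}\le Cp\sqrt{L\omega}.\tag{16}$$

*Application.* Use (16) with the columns $(\mu\lambda^{n-j})^{1/2}\mathbf d_j$ and $\omega=\mu$. The sum in (13) then has $(2p)$-norm at most $C\nu$. For small $\nu$, its norm exceeds $\sqrt\nu/(8\Lambda)$ with probability at most
$$(C\sqrt\nu)^{2p}\le\nu^{p/2}\le\nu^6(2L)^{-9}\le\mu^3.$$
This proves (10). Finally, take $\mathbf X=L^{-1/2}[\mathbf d_{m+1},\dots,\mathbf d_n]$ and $\omega=1/L$. Then $\|\boldsymbol\Psi_n-\boldsymbol\Psi_m\|\le L\mu(\|\mathbf X\|^2+\|\boldsymbol\Psi_m\|)$, and (15) gives (12). ∎

**Lemma 6.** Under the conditions of Lemma 5,
$$\|\boldsymbol\theta_n-\mathbf h-\mathbf B\mathbf f_n\|_{(2)}\le CL\mu\log(2L),\tag{17}$$
$$\|\boldsymbol\theta_n-\boldsymbol\theta_m-\mathbf B(\mathbf f_n-\mathbf f_m)\|_{(2)}\le C\nu L\mu.\tag{18}$$

*Proof.* Suppose first that the matrices involved are regular. Then (5) with $\boldsymbol\Psi'=\bar{\boldsymbol\Psi}$ bounds the vector in (17) by $C\varepsilon_n\|\mathbf f_n\|$. In particular, $\|\boldsymbol\theta_m-\mathbf h\|\le C\|\mathbf f_m\|$. So (5) bounds the vector in (18) by
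$$C(\varepsilon_n+\varepsilon_m)\|\mathbf f_n-\mathbf f_m\|+C\|\boldsymbol\Psi_n-\boldsymbol\Psi_m\|\|\mathbf f_m\|.$$

If a matrix is not regular, its $\varepsilon$ exceeds $\kappa$, so these same expressions dominate the terms containing $\mathbf B$. The remaining terms are at most $2H\sqrt L$. This case has probability at most $C\mu^3$ and adds only $C\sqrt{L\mu^3}\le C\nu L\mu$. Cauchy–Schwarz and (10)–(12) finish the proof. ∎

### F. Mean Convergence and Mean-Square Deviation

By (1), (3), and (13), $E[\mathbf B\mathbf f_n]\to\mathbf 0$ and $E\|\mathbf B\mathbf f_n\|^2\to J$, where
$$J=\frac{1-\lambda}{1+\lambda}\sum_{k=-\infty}^{\infty}\lambda^{|k|}\,\mathrm{tr}\{\mathbf R^{-2}E[\mathbf t_k\mathbf t_0^T]\}.\tag{19}$$
We can now state the main result.

**Theorem 1.** Assume A1, A2, and either A3 or A3′. There are $c,C>0$, depending only on $\Lambda$, with the following property. If
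$$\sqrt\nu\le\vartheta\le c\qquad\text{and}\qquad L\alpha_0^2\le c,$$
then the algorithm of Table I satisfies, from any initial state,
$$\limsup_{n\to\infty}E\|\mathbf w_n-\boldsymbol\theta_n\|^2\le C\big(L^2\mu^2+L\alpha_0^2\big),\tag{20}$$
$$\limsup_{n\to\infty}\|E[\mathbf w_n]-\mathbf h\|\le C\big(L\mu\log(2L)+\sqrt L\,\alpha_0\big),\tag{21}$$
$$\limsup_{n\to\infty}\Big|\sqrt{E\|\mathbf w_n-\mathbf h\|^2}-\sqrt J\Big|\le C\big(L\mu\log(2L)+\sqrt L\,\alpha_0\big).\tag{22}$$

*Proof.* We bound the terms of (9) for large $n$. By (11) and (18), $D_n\le CL^2\mu^2$. By (10) and a union bound, $\Pr\{G_n^c\}\le C\mu^2$. Since $K/L=\log^2(2L)/\nu^2$ and $\nu$ is small, $e^{-cK/(2L)}$ is at most $L^{-2}$. It is also at most $C(L\mu)^2$, so $e^{-cK/L}\le C\mu^2$. This proves (20).

By (20) and (17), $\|\mathbf w_n-\mathbf h-\mathbf B\mathbf f_n\|_{(2)}$ is eventually bounded by the right-hand side of (21). Both (21) and (22) follow. ∎

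For Gaussian data, (1) and Isserlis' theorem express (19) through second-order statistics:
$$E[\mathbf t_k\mathbf t_0^T]=E[e_ke_0]\,E[\hat{\mathbf x}_k\hat{\mathbf x}_0^T]+E[\hat{\mathbf x}_ke_0]\,E[e_k\hat{\mathbf x}_0^T].$$
The terms with $k\ne0$ carry the effect of the shift structure. For independent Gaussian data they vanish, and
$$J=\frac{1-\lambda}{1+\lambda}\,\eta\,\mathrm{tr}\big\{\mathbf R^{-2}\big[(\|\mathbf h\|^2+\gamma)(\mathbf R+\eta\mathbf I)-\eta\mathbf h\mathbf h^T\big]\big\}.\tag{23}$$

If also $\xi\ge1/\Lambda$, then (23) has order $L\mu$. So (22) determines the MSD with relative error $\mathcal O(\nu+2^{P/2-M})$ whenever this quantity is small, uniformly in $L$. In particular, quantization is negligible when $M-P/2\to\infty$. Conversely, if the entries of $\mathbf h$ lie midway between grid points, the MSD is at least $L\alpha_0^2/4$. An MSD of order $L\mu$ then requires $M\ge P/2-\mathcal O(1)$.

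### G. Optimality of the Tracking Error

**Theorem 2.** Assume A1–A3 with temporally independent data, $\xi\ge1/\Lambda$, $L\ge2$, and $\nu\le c$. Every random sequence $\hat{\mathbf w}_n$ that changes at most one entry per sample satisfies
$$\limsup_{n\to\infty}E\|\hat{\mathbf w}_n-\boldsymbol\theta_n\|^2\ge cL^2\mu^2.$$

*Proof.* Let $T=\lfloor L/2\rfloor$ and $n=m+T$, with $m$ large. Write $\mathrm{dist}(\cdot)$ for the distance to the set of vectors with at most $T$ nonzero entries. Then
$$\mathrm{dist}(\boldsymbol\theta_n-\boldsymbol\theta_m)\le\|\hat{\mathbf w}_n-\boldsymbol\theta_n\|+\|\hat{\mathbf w}_m-\boldsymbol\theta_m\|.\tag{24}$$
By (3),
$$\mathbf B(\mathbf f_n-\mathbf f_m)=\mathbf y-(1-\lambda^T)\mathbf B\mathbf f_m,\qquad \mathbf y=\mu\sum_{j=m+1}^n\lambda^{n-j}e_j\mathbf R^{-1}\hat{\mathbf x}_j.$$
Thus (11) and (18) give $\|\boldsymbol\theta_n-\boldsymbol\theta_m-\mathbf y\|_{(2)}\le C\nu L\mu$.

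By (1), the $\hat{\mathbf x}_j$ are independent of the $e_j$. Given the $e_j$, each entry of $\mathbf y$ is centered Gaussian with variance at least $s^2/\Lambda$, where $s^2=\mu^2\sum_j\lambda^{2(n-j)}e_j^2$. Each entry is smaller than $cs$ in magnitude with probability at most $1/8$. By Markov's inequality, with probability at least $1/2$, fewer than $L/4$ entries are that small. After any $T$ entries are deleted, at least $L/4$ large ones then remain. Hence
$$E[\mathrm{dist}(\mathbf y)^2]\ge cL\,E[s^2]\ge cL^2\mu^2.$$
Since $\mathrm{dist}$ is 1-Lipschitz, the left-hand side of (24) has $(2)$-norm at least $(c-C\nu)L\mu$. This proves the claim. ∎

## VI. COMPARISON WITH THE ORIGINAL ALGORITHM

### A. The Inverse Power Recursion

The analysis in [1] concerns the exact recursion (11) of that paper. In our notation, it reads
$$\mathbf p(\mathbf w_n^{\rm ip})\ \propto\ \boldsymbol\Psi_n^{-1}\mathbf p(\mathbf w_{n-1}^{\rm ip}),$$
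with $\mathbf w_0^{\rm ip}=\mathbf 0$ and $\boldsymbol\Psi_0=\mathrm{diag}(\delta\mathbf I,0)$ for some $\delta>0$. Let $\mathbf w_n^{\rm cl}$ be $\mathbf w_n^{\rm ip}$ clipped to $[-H,H]^L$. The clipped value is not fed back. In this section, the model is fixed, and constants may depend on it but not on $\lambda$.

**Theorem 3.** Assume A1 with temporally independent Gaussian data.

(a) For every $\lambda\in(0,1)$ and every $n\ge2$, $E\|\mathbf w_n^{\rm ip}\|=\infty$.

(b) If $\|\mathbf h\|_\infty\le H/2$, then $\limsup_nE\|\mathbf w_n^{\rm cl}-\boldsymbol\theta_n\|^2=\mathcal O(\mu^2)$ as $\mu\to0$. The steady-state bias of $\mathbf w_n^{\rm cl}$ is $\mathcal O(\mu)$, and its steady-state MSD is (23) plus $\mathcal O(\mu^{3/2})$.

*Proof of (a).* Almost surely, $\boldsymbol\Psi_1\succ0$ and $\mathbf w_1^{\rm ip}=\boldsymbol\Phi_1^{-1}\mathbf z_1\ne\mathbf 0$. For $n\ge2$, condition on the past. Put $\mathbf Q=(\lambda\boldsymbol\Psi_{n-1})^{-1/2}$, let $\mathbf a$ be its last column, and let $\mathbf b=\mathbf Q\mathbf p(\mathbf w_{n-1}^{\rm ip})$ and $\mathbf y=\sqrt\mu\,\mathbf Q\mathbf d_n$. By the Sherman–Morrison formula, the last entry of the nonzero vector $(1+\|\mathbf y\|^2)\boldsymbol\Psi_n^{-1}\mathbf p(\mathbf w_{n-1}^{\rm ip})$ is
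$$F(\mathbf y)=(1+\|\mathbf y\|^2)\,\mathbf a^T\mathbf b-(\mathbf a^T\mathbf y)(\mathbf b^T\mathbf y).$$
This polynomial is not identically zero, so $\mathbf w_n^{\rm ip}$ is almost surely defined.

If $\mathbf w_{n-1}^{\rm ip}\ne\mathbf 0$, then $\mathbf a$ and $\mathbf b$ are not parallel. On their two unit bisectors, the quadratic part of $F$ equals $(\mathbf a^T\mathbf b\mp\|\mathbf a\|\|\mathbf b\|)/2$, so $F$ takes both signs. A quadratic that changes sign along a line has a simple root on it. Thus $F$ has a zero with nonzero gradient.

Near this zero, $\|\mathbf w_n^{\rm ip}\|$ is at least a positive multiple of $1/|F|$, which is not integrable. The density of $\mathbf y$ is positive and continuous, so the conditional mean of $\|\mathbf w_n^{\rm ip}\|$ is infinite. An infinite mean implies $\Pr\{\mathbf w_n^{\rm ip}\ne\mathbf 0\}>0$, and induction completes the proof. ∎

*Proof of (b).* Assumptions A2 and A3 hold for some $\Lambda$. Let $G$ be the event that $\varepsilon_k\le\kappa_1$ for $n-K\le k\le n$, where $\kappa_1\le\kappa/2$ is a small constant. By (10), $\Pr\{G^c\}=\mathcal O(\mu^2)$ for large $n$.

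Let $\mathbf q_k$ and $\hat{\mathbf q}_k$ be the unit vectors along $\mathbf p(\boldsymbol\theta_k)$ and $\mathbf p(\mathbf w_k^{\rm ip})$. Put $o_k=|\mathbf q_k^T\hat{\mathbf q}_k|=\cos\varphi_k$ and $\chi_k=1+\|\mathbf d_k\|^2$. On $G$, (5) gives
$$\|\mathbf q_k-\mathbf q_{k-1}\|\le C\min\{\kappa_1,\mu\chi_k\}.$$
Also on $G$, the ratio of the two smallest eigenvalues of $\boldsymbol\Psi_k$ is at most a constant $\varrho<1$. An inverse power step multiplies the tangent of the angle to $\mathbf q_k$ by at most $\varrho$. Hence, for some $c_1>0$,
$$o_k\ge\min\{\tfrac12,\ (1+c_1)(o_{k-1}-\|\mathbf q_k-\mathbf q_{k-1}\|)\}.\tag{25}$$
For small $\kappa_1$, the condition $o_k\ge1/2$ therefore persists once it holds. From then on,
$$\tan\varphi_k\le\varrho\tan\varphi_{k-1}+C\mu\chi_k.\tag{26}$$

We show that this condition is reached quickly. Condition on the past at a time $m$ with $\varepsilon_m\le\kappa_1$ and $o_m<1/2$. Let $\mathbf N$ be the pseudo-inverse of $\boldsymbol\Psi_m-\sigma_m^*\mathbf I$. First-order perturbation of a simple eigenvector gives, uniformly for bounded $\mathbf d=\mathbf d_{m+1}$,
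$$\mathbf q_{m+1}^T\hat{\mathbf q}_m=\mathbf q_m^T\hat{\mathbf q}_m-\mu(\mathbf d^T\mathbf N\hat{\mathbf q}_m)(\mathbf d^T\mathbf q_m)+\mathcal O(\mu^2).$$
The vector $\mathbf N\hat{\mathbf q}_m$ is orthogonal to $\mathbf q_m$, and its norm lies in $[c,C]$. Fix a constant $A>1$. There is then a unit ball of values of $\mathbf d$, at a distance from the origin bounded in terms of $A$, on which the product exceeds $2A$ in magnitude with any prescribed sign. For small $\mu$, it follows that $o_{m+1}\ge A\mu$ with conditional probability at least some $c_A>0$.

If $A$ is large, Markov's inequality shows that the independent event
$$C\sum_{i=1}^{T-1}(1+c_1)^{1-i}\chi_{m+1+i}\le A-1$$
has probability at least $1/2$, for every $T$. On both events and $G$, (25) gives $o_{m+1+j}\ge(1+c_1)^j\mu$ until $1/2$ is reached. Hence $o_{m+T}\ge1/2$ for some $T=\mathcal O(\log(1/\mu))$.

Repeat this trial on consecutive blocks of length $T$ from time $n-K$. Count a block as successful also if it starts with $\varepsilon_m>\kappa_1$ or $o_m\ge1/2$. Then
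$$\Pr\{G,\ o_{n-K/2}<1/2\}\le(1-c_A/2)^{\lfloor K/(2T)\rfloor}=\mathcal O(\mu^2).$$
On the rest of $G$, iterating (26) bounds $\tan\varphi_n$ by a variable with second moment $\mathcal O(\mu^2)$. There we have $\|\mathbf w_n^{\rm cl}-\boldsymbol\theta_n\|\le C\tan\varphi_n$, because the weights depend Lipschitz-continuously on the direction for small angles and the difference is always at most $2H\sqrt L$. The latter bound also handles the exceptional events. This proves the first claim, and (17) gives the others. ∎

By part (a), no forgetting factor makes the unclipped recursion mean-square stable for such data. This includes the factors that satisfy condition (46) of [1].

Formula (49) of [1] has $+\eta\mathbf h\mathbf h^T$ where (23) has $-\eta\mathbf h\mathbf h^T$. It exceeds (23) by $\mu\eta^2\|\mathbf R^{-1}\mathbf h\|^2+\mathcal O(\mu^2)$, which has the same order in $\mu$ as the MSD. The cause is approximation (29) of [1], which ignores the fluctuation of the smallest eigenvalue. The minus sign agrees with the classical asymptotic covariance of batch TLS [8], [9]. The relative discrepancy is small at low input noise but is unbounded in general, as $L=1$, $R=h=1$, $\gamma=1/\eta$, and $\eta\to\infty$ show.

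### B. Instability with One DCD Iteration

Consider DCD-RTLS [1, Tables I and II] with one DCD iteration and unlimited word length. Replace the covariances by their limiting means, as in assumption A5 of [1], and compute the residuals from (20) and (21) of that paper. Take
$$\mathbf R=\begin{bmatrix}1&-5\\-5&26\end{bmatrix},\qquad \mathbf h=\begin{bmatrix}5\\2\end{bmatrix},\qquad \eta=\gamma=1.$$
Let its auxiliary vectors be $\mathbf m_1=[0,1]^T$ and $\mathbf m_2=\mu[5+t,1]^T$. The first solves its system exactly and never moves. The output and the residual of the second system are
$$\mathbf w=\begin{bmatrix}0\\1\end{bmatrix}+\frac3{3-5t}\begin{bmatrix}5+t\\1\end{bmatrix},\qquad \mathbf p_2=\frac t{3-5t}\begin{bmatrix}22+10t\\20-25t\end{bmatrix}.$$

At $t=0$, we have $\mathbf w=\mathbf h$. For $0<t<0.6$, the first residual entry is positive, increasing in $t$, and the larger in magnitude. The DCD rule therefore keeps increasing $t$ by nondecreasing amounts. From any small $t>0$, it reaches $t\ge0.3$ after finitely many samples. At that point, either the output involves division by zero or $|w_2-h_2|=5t/|3-5t|\ge1$. So the desired equilibrium is unstable.

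## VII. CONCLUSION

We gave an RTLS algorithm that changes one weight per sample and uses $3L+3$ multiplications with shift-structured input. For a known amplitude range, long memory, and a fine weight grid, we bounded its tracking error and bias and determined its MSD without the three approximations used in [1]. The bounds are uniform in $L$ for well-conditioned Gaussian data with bounded spectra. For independent Gaussian data, under the conditions of Theorem 2, the tracking order $L^2(1-\lambda)^2$ is the best possible with one weight change per sample. We did not optimize the constants, and we report no simulations.
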